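# Product and nested ambiguity agree up to a horizon-free factor in linear control with norm criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust controllers are often designed against independent disturbances and over affine policies. We bound the combined effect of these two restrictions for linear time-varying systems with $n$ states and bounded, observed disturbances. Each constraint bounds the risk of a norm of the state and input, with the same risk measure at all stages. If some causal policy meets the constraints under product ambiguity, then an affine policy meets them, relaxed by a factor $O(n^6)$, even when each disturbance law may depend on the past. The factor is independent of the horizon, the dynamics, the ambiguity sets and the risk level. The feedback gain depends only on the system and the norms. An analogous bound holds for expected sums of powers of norms when the disturbances have zero mean. A polynomial dependence on $n$ is unavoidable.

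## I. Introduction

Distributionally robust model predictive control protects a system

$$x_{t+1}=A_tx_t+B_tu_t+E_tw_t,\qquad t\in\mathbb N_{0:N-1},\quad x_0\in\mathbb R^n\text{ given},\tag{1}$$

against a set of disturbance laws. With $z_t=(x_t,u_t)$ and norms $|\cdot|_t$, one looks for a causal policy that satisfies the constraints, or minimizes the cost,

$$\sup_\mu \mathrm{AVaR}^\mu_\alpha\big[|z_t|_t^k\big]\le 1\quad\forall t,\qquad\qquad \sup_\mu \mathbb E_\mu\Big[\sum_t |z_t|_t^q\Big].\tag{2}$$

Data only provide an ambiguity set for a single stage, and there are two standard ways to combine the stages. *Product ambiguity* keeps the disturbances independent. It is nonconvex and in general not time consistent. *Nested ambiguity* lets each law depend on the past, which restores dynamic programming but strengthens the adversary [2].

Coppens and Patrinos [1] adopt product ambiguity and restrict the policies to affine disturbance feedback [3]. They cite tractability for both choices. They also note that the policy restriction makes later constraints harder to meet. We ask whether the effect of either choice can grow with the horizon, and show that for (2) it cannot.

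The contributions are the following.

- *(i)* We decompose any system (1) into scalar channels, with a loss that is polynomial in $n$ and independent of $N$ (Theorem IV.3).
- *(ii)* For the constraints in (2), affine policies under nested ambiguity come within a factor $O(n^6)$ of arbitrary causal policies under product ambiguity. The single-stage sets are arbitrary (Theorem V.1).
- *(iii)* The same holds for the $q$-th root of the cost in (2) if the means are zero, even when the competing controller is told the product law (Theorem V.3).
- *(iv)* The factor must grow polynomially with $n$ (Example V.4).

The cost and the constraints are treated separately. One-sided constraints are not covered, nor are different risk measures in one problem (see Example V.5). The constants are large and have not been optimized.

Related results appear in [4], where the two forms of ambiguity are shown to differ in inventory control, and in [5], which gives convex relaxations of i.i.d. ambiguity. Affine policies are exactly optimal for scalar min-max problems [6] and for certain structured distributionally robust problems [7], [8]. The multi-stage approximation bounds in [9] grow with the number of uncertain parameters. Without control, decoupling inequalities compare adapted and independent scalar sums [10], but they fail in general normed spaces [11]. We know of no earlier horizon-free comparison for controlled systems with arbitrary ambiguity sets.

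Our decomposition uses the maximal-volume principle of [12]. In spirit it is related to Arveson's distance formula [13] and to the order-dependent gain bound of Boyd and Doyle [14].

Section II defines the ambiguity sets and risks, and Section III treats scalar channels. Section IV gives the decomposition, and Section V derives the controllers.

### A. Notation and preliminaries

Let $\mathbb N_{a:b}=\{a,\dots,b\}$, $w_{a:b}=(w_a,\dots,w_b)$ and $[y]_+=\max(y,0)$. The $\ell_q$ norm and its induced matrix norm are both written $\|\cdot\|_q$. The support function of a set $K$ is $\sigma_K$.

*Trajectories.* We set $z_N=x_N$ and $d_t=E_{t-1}w_{t-1}$. Each $|\cdot|_t$ is an arbitrary norm, with dual norm $|\cdot|_t^*$. The dimensions of $u_t$ and $w_t$ are arbitrary, and $w_t$ lies in a compact set $\mathcal W$.

*Policies.* A causal policy consists of bounded Borel maps $u_t=\pi_t(w_{0:t-1})$. It is affine if $\mathbf u=\mathbf F\mathbf w+\mathbf f$ with $\mathbf F$ strictly block lower triangular.

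## II. Multi-stage problems

### A. Product and nested ambiguity

Fix nonempty closed sets $\mathcal A_0,\dots,\mathcal A_{N-1}$ of probability measures on $\mathcal W$, called *factors*. The data-driven moment sets of [1] are an example.

**Definition II.1.** The product set $\mathcal A^\times$ consists of the laws $\mu_0\times\dots\times\mu_{N-1}$ with $\mu_t\in\mathcal A_t$. The nested set $\mathcal A^\circ\supseteq\mathcal A^\times$ consists of the laws under which, for every $t$, the conditional law of $w_t$ given $w_{0:t-1}$ lies in $\mathcal A_t$ almost surely.

**Remark II.2.** The conic description in [1, §III-A] constrains only the single-stage marginals. It is safe, but it describes a larger set, for which no horizon-free comparison holds. To see this, let each factor contain all zero-mean laws on $[-1,1]$. Then $\mathbb E|\sum_t w_t|\le\sqrt N$ on $\mathcal A^\circ$, whereas repeating one random sign gives $N$.

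### B. Risk constraints

A *Young function* is a convex $\Psi:\mathbb R_+\to\mathbb R_+$ with $\Psi(0)=0$ and $\Psi\not\equiv0$. It defines the Orlicz norm

$$\|Z\|_{\Psi,\mu}=\inf\{c>0:\mathbb E_\mu\Psi(|Z|/c)\le1\},$$

which conditional expectations do not increase. Let $\rho^\times_\Psi[Z]$ and $\rho^\circ_\Psi[Z]$ be its suprema over $\mathcal A^\times$ and $\mathcal A^\circ$.

**Example II.3.** Let $\alpha\in(0,1]$ and $k\ge1$, and recall that $\mathrm{AVaR}_\alpha[Z]=\min_\tau\{\tau+\alpha^{-1}\mathbb E[Z-\tau]_+\}$. For $\Psi(y)=[y^k-1]_+/\alpha$ and $Z\ge0$,

$$\mathrm{AVaR}_\alpha[Z^k]\le1\ \Longrightarrow\ \|Z\|_\Psi\le1\ \Longrightarrow\ \mathrm{AVaR}_\alpha[Z^k]\le2.$$

The first implication holds because some minimizer $\tau$ lies in $[0,1]$. For the second, take $\tau=1$.

## III. Scalar problems

### A. Adapted sums

We first compare the two adversaries on a scalar sum. The proof uses the renewal argument of Hoffmann-Jørgensen [15] to bound a truncated moment generating function, as in [16].

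**Lemma III.1.** Let $\mathcal C_1,\dots,\mathcal C_N$ be nonempty sets of zero-mean laws on a bounded interval. Suppose that $\mathbb E\Psi(|\sum_t U_t|)\le1$ for all independent $U_t$ with laws in $\mathcal C_t$. If $(V_t)$ is adapted, with conditional laws in $\mathcal C_t$, then $\|\sum_tV_t\|_\Psi\le126$.

*Proof.* Fix $x$ with $\gamma:=1/\Psi(x)\le1/4$, and write $U'=U\,1\{|U|\le2x\}$.

Consider independent $U_t$ as above. By Doob's inequality, all partial sums lie in $[-x,x]$ with probability at least $1-\gamma$. On that event $U_t'=U_t$ for all $t$, and every sum of consecutive terms is at most $2x$.

Cut the sequence $(U'_t)$ whenever the sum since the last cut exceeds $2x$. By independence, the number $\nu$ of cuts satisfies $\mathbb P[\nu\ge j]\le\gamma^j$. Also $\sum_tU_t'\le2x+4x\nu$. Defining $\eta$ by $e^{4\eta x}=\gamma^{-1/2}$, we get

$$\prod_t\mathbb E e^{\eta U_t'}\le\gamma^{-1/4}\sum_{j\ge0}\gamma^{j/2}\le2\gamma^{-1/4}.$$

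Each factor on the left can be maximized separately over $\mathcal C_t$. Successive conditioning therefore gives $\mathbb Ee^{\eta\sum_t V_t'}\le2\gamma^{-1/4}$, and hence $\mathbb P[\sum_t V_t'>18x]\le2\gamma^2$. The lower tail is bounded in the same way. So for every $x>0$,

$$\mathbb P\Big[\big|\textstyle\sum_t V_t\big|>18x\Big]\le h(\Psi(x))+\mathbb P\big[\max_t|V_t|>2x\big],\tag{3}$$

where $h(v)=1$ for $v<4$ and $h(v)=4/v^2$ otherwise.

Now let $\bar U_t$ be independent, with $\bar U_t$ distributed as $V_t$. Their joint law is a mixture of the admissible product laws, so $\|\sum_t\bar U_t\|_\Psi\le1$. By conditioning, every sub-sum has norm at most $1$, so every signed sum has norm at most $2$. Since $\max_t|\bar U_t|$ is at most the average of $|\sum_t\pm\bar U_t|$ over all signs, its norm is at most $2$ as well.

The union bound and the inequality $\min(1,y)\le2(1-e^{-y})$ give

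$$\mathbb P[\max_t|V_t|>2x]\le2\,\mathbb P[\max_t|\bar U_t|>2x].$$

Integrating (3) against $d\Psi(x)$ yields $\mathbb E\Psi(|\sum_tV_t|/18)\le5+2$. By convexity, the norm is at most $18\cdot7=126$. ∎

### B. Costate tests

A *response from time $s$* is an undisturbed trajectory $\zeta_t=(\xi_t,\upsilon_t)$, $t\in\mathbb N_{s:N}$, with $\zeta_N=\xi_N$. A *costate from time $s$* is any sequence $p_s,\dots,p_N$ in $\mathbb R^n$. Its *defect* is

$$a_t=(p_t-A_t^\top p_{t+1},\,-B_t^\top p_{t+1})\quad(t<N),\qquad a_N=p_N.$$

For $s\ge1$, telescoping along any trajectory of (1) gives

$$\sum_{t\ge s}\langle a_t,z_t\rangle=\langle p_s,x_s-d_s\rangle+\sum_{t\ge s}\langle p_t,d_t\rangle.\tag{4}$$

The first term on the right depends only on $w_{0:s-2}$. No causal policy can therefore cancel the fluctuations of the last sum.

**Lemma III.2.** Consider a causal policy, a costate from $s\ge1$, and numbers $\theta_t\in[-1,1]$.

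(a) For every $\mu\in\mathcal A^\times$,

$$\Big\|\sum_{t\ge s}\theta_t\langle p_t,d_t-\mathbb E_\mu d_t\rangle\Big\|_{\Psi,\mu}\le2\sum_{t\ge s}|a_t|^*_t\,\big\||z_t|_t\big\|_{\Psi,\mu}.$$

(b) If $\bar d_t=\mathbb E_{\bar\mu}d_t$ for some fixed $\bar\mu\in\mathcal A^\times$, then

$$\rho^\circ_\Psi\Big[\sum_{t\ge s}\theta_t\langle p_t,d_t-\bar d_t\rangle\Big]\le254\sum_{t\ge s}|a_t|_t^*\,\rho_\Psi^\times\big[|z_t|_t\big].$$

*Proof.* Let $Z$ be the random variable in (4).

(a) For $H\subseteq\mathbb N_{s:N}$, independence gives

$$\mathbb E_\mu[Z\mid d_t,\ t\in H]=\mathbb E_\mu Z+\sum_{t\in H}\langle p_t,d_t-\mathbb E_\mu d_t\rangle.$$

Subtract the same identity for the complement of $H$. This bounds the left side of (a) by $2\|Z\|_{\Psi,\mu}$ when all $\theta_t=\pm1$. Convexity extends the bound to all $\theta$. Finally, $|Z|\le\sum_t|a_t|_t^*|z_t|_t$.

(b) Let $b$ be the sum on the right, so that $\rho_\Psi^\times[Z]\le b$. Let $\delta_t$ be the oscillation of $\mathbb E\langle p_t,d_t\rangle$ over $\mathcal A_{t-1}$.

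On $\mathcal A^\times$ we have $|\mathbb E_\mu Z|\,\|1\|_\Psi\le b$. Varying the laws of $w_{s-1},\dots,w_{N-1}$, with the earlier laws fixed, gives $\|1\|_\Psi\sum_t\delta_t\le2b$.

Under a nested law, let $m_t$ be the conditional mean of $d_t$ given $w_{0:t-2}$. Then $|\langle p_t,m_t-\bar d_t\rangle|\le\delta_t$, so these terms contribute at most $2b$ to the norm. The remaining terms $\theta_t\langle p_t,d_t-m_t\rangle$ contribute at most $126\cdot2b$, by (a) and Lemma III.1. ∎

## IV. Decomposition into scalar channels

A channel measures the disturbance with a costate and answers it with a multiple of a fixed response.

**Definition IV.1.** A *channel* consists of a time $s\in\mathbb N_{1:N}$, a response $\zeta$ and a costate $p$ from $s$, and numbers $\theta_t\in[-1,1]$. These quantities and the defect are set to zero before $s$. A *resolution* is a finite family of channels such that

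$$\sum_j\theta^j_t\,\xi_t^j(p_t^j)^\top=I_n,\qquad t\in\mathbb N_{1:N}.\tag{5}$$

Its *load matrix* is $M_{t\tau}=\sum_j|\zeta^j_t|_t\,|a^j_\tau|^*_\tau$ for $t,\tau\in\mathbb N_{1:N}$.

The following estimate is the core of the paper.

**Proposition IV.2.** For all positive vectors $\lambda,\beta\in\mathbb R^N$ there is a resolution with $\lambda^\top M\beta\le1320\,n^6\,\lambda^\top\beta$.

*Proof.* See the Appendix. ∎

**Theorem IV.3.** For every $q\in[1,\infty]$ there is a resolution with $\|M\|_q\le1400\,n^6$.

*Proof.* The load matrices form a convex set. Indeed, two resolutions can be merged after scaling their responses by convex weights.

Since $M$ is nonnegative, $\|M\|_q$ is the maximum of

$$\sum_{t,\tau}M_{t\tau}\,u_t^{1-1/q}\,v_\tau^{1/q}$$

over probability vectors $u,v$, with $0^0=1$. This expression is linear in $M$. It is concave and continuous in $(u,v)$, which ranges over a compact convex set. By Sion's minimax theorem [17], the infimum over $M$ and the maximum may be exchanged.

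For fixed $(u,v)$, apply Proposition IV.2 with $\lambda_t=u_t^{1-1/q}+\varepsilon$ and $\beta_t=v_t^{1/q}+\varepsilon$. Letting $\varepsilon\downarrow0$ and using Hölder's inequality bounds the infimum by $1320\,n^6$. ∎

## V. Affine disturbance feedback

Given a resolution and a reference sequence $\bar d$, define

$$S_t^j=\sum_{\tau\le t}\theta_\tau^j\langle p^j_\tau,d_\tau-\bar d_\tau\rangle,\qquad \tilde z_t=(\tilde x_t,\tilde u_t)=\sum_jS_t^j\,\zeta_t^j.\tag{6}$$

Then $\tilde z_0=0$, and (5) gives

$$\tilde x_{t+1}=A_t\tilde x_t+B_t\tilde u_t+d_{t+1}-\bar d_{t+1}.$$

Let $\bar z$ be a deterministic trajectory from $x_0$ driven by $\bar d$. Then $\hat z=\bar z+\tilde z$ is the trajectory of an affine policy, whose gain $\mathbf F$ depends only on the resolution and the $E_t$.

### A. Risk constraints

**Theorem V.1.** Fix the system (1), the norms $|\cdot|_t$ and $q\in[1,\infty]$, and let $\Gamma=4\cdot10^5\,n^6$. There is a gain $\mathbf F$ with the following property.

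For all factors, every $x_0$ and every causal policy with trajectory $z$, there is an offset $\mathbf f$ such that the trajectory $\hat z$ of $\mathbf F\mathbf w+\mathbf f$ satisfies

$$\Big\|\big(\rho^\circ_\Psi[\,|\hat z_t|_t]\big)_{t=0}^N\Big\|_q\le\Gamma\,\Big\|\big(\rho^\times_\Psi[\,|z_t|_t]\big)_{t=0}^N\Big\|_q$$

for every Young function $\Psi$.

*Proof.* Take the resolution of Theorem IV.3. Fix $\bar\mu\in\mathcal A^\times$, and let $\bar z=\mathbb E_{\bar\mu}z$ and $\bar d=\mathbb E_{\bar\mu}d$. Put $\beta_t=\rho_\Psi^\times[|z_t|_t]$.

By Jensen's inequality, the constant $|\bar z_t|_t$ has Orlicz norm at most $\beta_t$. Apply Lemma III.2(b) to each $S^j_t$, setting the coefficients after time $t$ to zero. For $t\ge1$ this gives

$$\rho^\circ_\Psi[|\tilde z_t|_t]\le\sum_j|\zeta_t^j|_t\,\rho^\circ_\Psi[S^j_t]\le254\sum_{\tau=1}^NM_{t\tau}\beta_\tau.$$

The claim follows since $1+254\cdot1400\,n^6\le\Gamma$. ∎

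**Corollary V.2.** Let $\alpha\in(0,1]$ and $k\ge1$. Suppose that some causal policy satisfies

$$\mathrm{AVaR}_\alpha^\mu[|z_t|_t^k]\le1\qquad\text{for all }t\text{ and all }\mu\in\mathcal A^\times.$$

Then some affine policy satisfies

$$\mathrm{AVaR}^\mu_\alpha[|\hat z_t|_t^k]\le(2\Gamma)^k\qquad\text{for all }t\text{ and all }\mu\in\mathcal A^\circ.$$

Equivalently, the original constraints are feasible over affine policies under nested ambiguity once $x_0$ and $\mathbf w$ are scaled by $1/(2\Gamma)$. The same holds for almost sure constraints $|z_t|_t\le1$.

*Proof.* Use Theorem V.1 with $q=\infty$, together with Example II.3. For almost sure constraints, note that the policy does not depend on $\Psi$, and let $\alpha\downarrow0$. ∎

The case $k=2$ gives the centered, positive definite instances of the quadratic constraint functions in [1]. Since $\mathbf F$ is independent of the factors, the same gain keeps this guarantee when the ambiguity sets are updated from data.

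### B. The cost

For a total cost, one law has to be bad at all stages together. We obtain such laws from Hitczenko's inequality [10], which states the following. Let $(V_t)$ be a bounded adapted real sequence. Given the whole path, draw the $V_t'$ independently, each from the conditional law of $V_t$ given its past. Then

$$\Big\|\sum_tV_t\Big\|_{L_q}\le K\Big\|\sum_tV'_t\Big\|_{L_q}\qquad(1\le q<\infty),$$

where $K$ is an absolute constant.

**Theorem V.3.** Fix the system, the norms, $x_0$ and $q\in[1,\infty)$. There is one affine policy such that, for all factors consisting of zero-mean laws,

$$\sup_{\mu\in\mathcal A^\circ}\mathbb E_\mu\sum_t|\hat z_t|_t^q\ \le\ (1+2800Kn^6)^q\,\sup_{\mu\in\mathcal A^\times}\ \inf_{\pi\text{ causal}}\ \mathbb E_\mu\sum_t|z_t|_t^q.$$

*Proof.* Write $J^q$ for the sup-inf on the right. Use (6) with the resolution of Theorem IV.3, with $\bar d=0$, and with $\bar z$ an optimal undisturbed trajectory. Mean trajectories are undisturbed, so Jensen's inequality gives $\sum_t|\bar z_t|^q_t\le J^q$.

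Fix $\mu\in\mathcal A^\circ$ and $\varepsilon>0$. For a path $\omega$, let $\mu^\omega$ be the product of the conditional laws along $\omega$. It lies in $\mathcal A^\times$ almost surely.

Apply Lemma III.2(a), with $\Psi(y)=y^q$, to a nearly optimal policy for $\mu^\omega$. This gives a vector $\beta(\omega)\ge0$ such that

$$\|\beta(\omega)\|_q<J+\varepsilon,\qquad\|S^j_t\|_{L_q(\mu^\omega)}\le2\sum_\tau|a^j_\tau|_\tau^*\,\beta_\tau(\omega)\quad\forall j,t.$$

We may round $\beta(\omega)$ up to a rational vector. Taking the first valid vector in a fixed enumeration makes it measurable.

Let $\bar\beta_\tau=\|\beta_\tau\|_{L_q(\mu)}$, so that $\|\bar\beta\|_q\le J+\varepsilon$. The inequalities of Hitczenko and Minkowski give

$$\|S_t^j\|_{L_q(\mu)}\le2K\sum_\tau|a^j_\tau|^*_\tau\,\bar\beta_\tau.$$

Hence $\||\tilde z_t|_t\|_{L_q(\mu)}\le2K(M\bar\beta)_t$. Take the $\ell_q$ norm over $t$, add $\bar z$, and let $\varepsilon\downarrow0$. ∎

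The optimal min-max costs under product and nested ambiguity, over causal or affine policies, all lie between $J^q$ and the left side of the theorem. Their $q$-th roots therefore agree up to $O(n^6)$.

### C. Lower bounds

**Example V.4 (dependence on $n$).** We compress Garling's tree construction [11] with nearly orthogonal vectors.

Let $n_w=3N^2$. Choose unit vectors $\phi_v\in\mathbb R^{n_w}$, indexed by the sign strings $v$ of length less than $N$, whose pairwise inner products are at most $N^{-1/2}$ in absolute value. Normalized random sign vectors work, by Hoeffding's inequality and $4^Ne^{-3N/2}<1$.

There is no control. The state stores the disturbances, so $n=3N^3$. Let $\mathcal A_t$ be the convex hull of the uniform laws on $\{\pm\phi_v\}$ with $v\in\{\pm1\}^t$, and set

$$|x_N|_N=\max_{\epsilon\in\{\pm1\}^N}\Big|\sum_t\epsilon_t\langle\phi_{\epsilon_{0:t-1}},w_t\rangle\Big|.$$

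The earlier stages have zero weight. Adding a vanishing multiple of the Euclidean norm turns all of these seminorms into norms.

The nested law $w_t=\epsilon_t\phi_{\epsilon_{0:t-1}}$, with independent uniform signs $\epsilon_t$, gives $|x_N|_N\ge N$.

The worst product law for $\mathbb E|x_N|_N$ has $w_t=\pm\phi_{v_t}$ with fixed strings $v_t$. For each $\epsilon$, the terms with $\epsilon_{0:t-1}\ne v_t$ contribute at most $\sqrt N$. The last index $t$ with $\epsilon_{0:t-1}=v_t$ determines all earlier matching indices and their signs. The earlier matching terms therefore form one of $N$ fixed Rademacher sums, and

$$\mathbb E|x_N|_N\le\sqrt N+1+\sqrt{2N\log(2N)}.$$

So the factors in Theorems V.1 and V.3 must be at least of order $n^{1/6}/\sqrt{\log n}$.

**Example V.5 (mixed risk measures).** Affine policies have no horizon-free guarantee when the constraints use different risk measures.

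Let $x$ be a sum of $N$ independent signs $w_t$, followed by one input $u$. Require $|x+u|\le N^{3/4}$ almost surely and $\mathbb E|u|\le N^{1/4}/4$. Clipping $x$ meets both constraints, because $[|x|-b]_+\le x^2/(4b)$.

Suppose that $u=f+\sum_tF_tw_t$ meets the first constraint relaxed by a factor $N^{1/4}/2$. Then $\sum_t|1+F_t|\le N/2$, so $\|F\|_2\ge\sqrt N/2$. Khintchine's inequality gives $\mathbb E|u|\ge\sqrt{N/12}$. This exceeds the relaxed second bound $\sqrt N/8$.

This example concerns affine policies only. We leave open whether product and nested ambiguity remain equivalent over causal policies for mixed risk measures and general convex costs.

## Appendix: Proof of Proposition IV.2

Replace $|\cdot|_t$ by $|\cdot|_t/\beta_t$ and $\lambda_t$ by $\lambda_t\beta_t$. We may then assume that $\beta_t=1$. Define

$$c(\zeta)=\sum_t\lambda_t|\zeta_t|_t,\qquad c^*(p)=\sum_t|a_t|^*_t,\qquad\Lambda(s,t)=\sum_{s\le\tau<t}\lambda_\tau,\qquad\bar\Lambda=\Lambda(1,N+1).$$

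Call $c(\zeta)c^*(p)$ the *price* of a channel. We need a resolution of total price at most $1320\,n^6\bar\Lambda$.

We attach $n$ time scales to each instant. For each scale we build a projection from responses and costates that stay fixed over an interval. The differences of consecutive projections then supply the channels.

### A. Admissible responses and costates

Call a response *admissible* if $|\zeta_t|_t\le1$ for all $t$. Call a costate admissible if $|a_t|^*_t\le\lambda_t$ for all $t$. Let $K_s$ and $P_s$ be the sets of initial values of admissible responses and costates from $s$. Both are symmetric convex bodies in $\mathbb R^n$, and tails of admissible sequences are admissible.

For an admissible response and costate, telescoping gives

$$|\langle p_s,\xi_s\rangle-\langle p_t,\xi_t\rangle|\le\Lambda(s,t)\quad(s\le t),\qquad|\langle p_s,\xi_s\rangle|\le\Lambda(s,N+1).\tag{7}$$

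**Lemma A.1.** Every $x\in\mathbb R^n$ starts a response from $s$ with $c(\zeta)\le\sigma_{P_s}(x)$. Every $y\in\mathbb R^n$ starts a costate from $s$ with $c^*(p)\le\sigma_{K_s}(y)$.

*Proof.* A sequence $(a_t)$ is the defect of a costate starting at $y$ exactly when

$$\sum_{t\ge s}\langle a_t,\zeta_t\rangle=\langle y,\xi_s\rangle\quad\text{for all responses }\zeta\text{ from }s.$$

Necessity follows by telescoping. For sufficiency, define $p$ backwards from the state components of $a$. Since $\xi_s$ and the inputs are free, the identity forces $p_s=y$ and the correct input components.

On the space of responses, the functional $\zeta\mapsto\langle y,\xi_s\rangle$ has norm $\sigma_{K_s}(y)$ with respect to $\max_t|\zeta_t|_t$. A Hahn–Banach extension gives the second claim.

Again by Hahn–Banach, this functional has norm at most $1$ with respect to $c$ exactly when $y\in P_s$. So $P_s$ is the dual unit ball of the norm $x\mapsto\min\{c(\zeta):\xi_s=x\}$, which gives the first claim. ∎

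### B. Time scales

Let $D_0(t)=1$ and

$$D_k(t)=\max\big\{|\det(\langle y_i,x_j\rangle)_{i,j\le k}|:\ y_i\in P_t,\ x_j\in K_t\big\}.$$

Then $D_k(t)>0$ for $k\le n$, and $D_{n+1}(t)=0$. Let $\log\hat D_k(t)$ be the least concave majorant of $\log D_k(t)$ on $k\in\mathbb N_{0:n}$. Put

$$T_k(t)=\hat D_k(t)/\hat D_{k-1}(t),\qquad T_{n+1}(t)=0.$$

These numbers are nonincreasing in $k$. By (7) and Hadamard's inequality,

$$T_1(t)=\max_kD_k(t)^{1/k}\le\sqrt n\,\Lambda(t,N+1).\tag{8}$$

Call $m$ a *contact index* at time $s$ if $D_m(s)=\hat D_m(s)$. Every $k\in\mathbb N_{1:n}$ lies between consecutive contact indices $l<k\le m$, and then $T_m(s)=T_k(s)$.

For a contact index $m\ge1$, choose $m$ admissible responses and $m$ admissible costates from $s$ that attain $D_m(s)$. Let $X_t,Y_t\in\mathbb R^{n\times m}$ hold their values $\xi_t$ and $p_t$ as columns, and put $G_t=Y_t^\top X_t$. We call this a *cross of order $m$*.

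The entries of $G_s^{-1}$ are at most $D_{m-1}(s)/D_m(s)\le1/T_m(s)$. Here and below, bounds on entries are in absolute value.

Suppose that $\eta:=n^2\Lambda(s,t)/T_m(s)\le1/2$. By (7), the entries of $H=G_s^{-1}(G_t-G_s)$ are at most $\eta/m$. Hence $\|H\|_\infty\le\eta$ and $|\operatorname{tr}H^i|\le\eta^i$. The series for $\log\det(I+H)$ and $(I+H)^{-1}$ give

$$|\det G_t|\ge(1-\eta)D_m(s),\qquad|(G_t^{-1})_{ij}|\le2/T_m(s).\tag{9}$$

Now let $T_k(s)\ge2n^2\Lambda(s,t)$. Apply (9) at the contact indices $l<k\le m$. Here either $T_l(s)\ge T_k(s)$, or $l=0$ and $D_l\equiv1$. The function $\log\hat D_\cdot(s)$ is affine between $l$ and $m$, and $\log\hat D_\cdot(t)$ is concave. Therefore

$$\hat D_k(t)\ge\Big(1-\frac{n^2\Lambda(s,t)}{T_k(s)}\Big)\hat D_k(s).\tag{10}$$

So the volumes $\hat D_k$ decrease slowly. To limit how often they can increase, define

$$\Theta(t)=\sum_{i=1}^n(n+1-i)T_i(t),\qquad\Omega(s,t)=\Theta(t)-\Theta(s)+2n^4\Lambda(s,t).$$

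**Lemma A.2.** For $s\le t\le N$ we have $\Omega(s,t)\ge0$. If $T_k(s)\ge2n^2\Lambda(s,t)$ and $\hat D_k(t)>2\hat D_k(s)$, then $\Omega(s,t)\ge T_k(s)\log2$.

*Proof.* Write $\Lambda=\Lambda(s,t)$. Let $i^*$ be the number of indices $i\le n$ with $T_i(s)\ge2n^2\Lambda$. Each index $i>i^*$ contributes at least $-2n^3\Lambda$ to $\Theta(t)-\Theta(s)$.

For $1\le i\le i^*$, put $b_i=(n+1-i)T_i(s)$ and $g_i=\log(\hat D_i(t)/\hat D_i(s))$. Set $g_0=b_{i^*+1}=0$. Since $e^y-1\ge y$, these indices contribute at least

$$\sum_{i\le i^*}b_i(g_i-g_{i-1})=\sum_{i\le i^*}(b_i-b_{i+1})g_i.$$

We have $T_i(s)\le b_i-b_{i+1}\le nT_i(s)$, and (10) gives $g_i\ge-2n^2\Lambda/T_i(s)$. So every term on the right is at least $-2n^3\Lambda$, which proves the first claim. Under the additional hypothesis, term $k$ is at least $T_k(s)\log2$. ∎

### C. Projections

For each $k\in\mathbb N_{1:n}$ we partition $\mathbb N_{1:N}$ into intervals, from left to right.

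An interval starting at $s$ receives the *scale* $r=T_k(s)$. It also receives a cross from $s$ whose order $m\ge k$ is a contact index with $T_m(s)=r$. The interval is extended for as long as

$$\Lambda(s,t)\le\frac r{2n^2},\qquad\hat D_k(t)\le2\hat D_k(s),\qquad\hat D_m(t)\le2\hat D_m(s).\tag{11}$$

**Lemma A.3.** The scales in each partition sum to at most $5n^4\bar\Lambda$.

*Proof.* Suppose the next interval starts at $s'\le N$, so that (11) fails at $s'$. By Lemma A.2,

$$r\le2n^2\Lambda(s,s')+\Omega(s,s')/\log2.$$

For the last interval, (8) gives $r\le2n^2\Lambda(s,N+1)$ and $\Theta(s)\le2n^4\Lambda(s,N+1)$. The terms $\Omega$ therefore telescope to at most $2n^4\bar\Lambda$. Finally, $2n^2+2n^4/\log2\le5n^4$. ∎

On each interval of partition $k$, define $R^k_t=X_tG_t^{-1}Y_t^\top$. Then $R^n_t=I_n$. By (9), (10) and (11),

$$|\det G_t|\ge\hat D_m(t)/4,\qquad|(G_t^{-1})_{ij}|\le2/r,\qquad T_k(t)\le4r.\tag{12}$$

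The last bound uses $\hat D_{k-1}(t)\ge\hat D_{k-1}(s)/2$.

Let $x\in K_t$ and $y\in P_t$. Cramer's rule gives

$$\|G_t^{-1}Y_t^\top x\|_\infty\le4,\qquad\|G_t^{-\top}X_t^\top y\|_\infty\le4.\tag{13}$$

The determinant of $[Y_t,y]^\top[X_t,x]$ equals $\det G_t\cdot y^\top(I-R_t^k)x$. Its absolute value is at most $D_{m+1}(t)\le T_{m+1}(t)\hat D_m(t)$. Hence

$$|y^\top(I-R^k_t)x|\le4T_{k+1}(t).\tag{14}$$

For $k=0$ we use a single interval with infinite scale and an empty cross, so that $R_t^0=0$. Then (14) still holds, because $D_1\le T_1$.

### D. Construction of the channels

We have

$$I_n=\sum_{k=1}^n(R_t^k-R_t^{k-1}).$$

Fix $k$. A *cell* $C=\mathbb N_{s:e}$ is a nonempty intersection of an interval of partition $k$ with an interval of partition $k-1$. Let $r_C$ be the smaller of their two scales, and put $\ell=r_C/(2n^2)$. By (11) and (12),

$$\Lambda(s,e)\le\ell,\qquad T_k(e)\le4r_C.$$

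Each cell ends where one of its two intervals ends. Lemma A.3 therefore gives

$$\sum_Cr_C\le10n^4\bar\Lambda.\tag{15}$$

It remains to represent $R_t^k-R_t^{k-1}$ on $C$ by channels that start at $s$ and have $\theta_t=0$ for $t>e$.

Concatenate the two crosses into matrices $\mathbf X_t$ and $\mathbf Y_t$, each with at most $2n$ columns. On coefficient vectors $v$, define the norms

$$\mathsf N(v)=\ell\|v\|_1+\sigma_{P_e}(\mathbf X_ev),\qquad\mathsf N'(v)=\ell\|v\|_1+\sigma_{K_e}(\mathbf Y_ev).$$

Follow the combination $v$ of the admissible responses from $s$ to $e$, and continue from $e$ by Lemma A.1. This gives a response with states $\mathbf X_tv$ on $C$ and $c\le\mathsf N(v)$. In the same way there is a costate with values $\mathbf Y_tv'$ on $C$ and $c^*\le\mathsf N'(v')$.

Thus any term $\theta_t\,\mathbf X_tv\,(\mathbf Y_tv')^\top$ on $C$, with $|\theta_t|\le1$, is realized by a channel of price at most $\mathsf N(v)\,\mathsf N'(v')$.

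For each of the two crosses and $t\in C$, put $\Delta_t=G_e-G_t$. Then

$$G_t^{-1}=G_e^{-1}+G_e^{-1}W_tG_e^{-1},\qquad W_t=\Delta_t+\Delta_tG_t^{-1}\Delta_t.$$

This splits $R_t^k-R_t^{k-1}$ into a part with varying coefficients and a part with constant coefficients.

*The varying part.* By (7) and (12), the entries of $W_t$ are at most $\ell+2n^2\ell^2/r_C=2\ell$. Expand $X_tG_e^{-1}W_tG_e^{-1}Y_t^\top$ along these entries. Each term pairs a column $v$ of $G_e^{-1}$ with a row $v'$ of $G_e^{-1}$, both padded with zeros.

By (12) and (13), both $\mathsf N(v)$ and $\mathsf N'(v')$ are at most $2n\ell/r_C+4\le5$. Over the two crosses we obtain at most $2n^2$ channels, each of price at most $2\ell\cdot25$. Their total price is at most $50r_C$.

*The constant part.* This part is $\mathbf X_tZ\,\mathbf Y_t^\top$. The matrix $Z$ is block diagonal, with the block $G_e^{-1}$ for partition $k$ and the block $-G_e^{-1}$ for partition $k-1$.

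The dual unit ball of $\mathsf N$ consists of the vectors $g=\ell u+\mathbf X_e^\top y$ with $\|u\|_\infty\le1$ and $y\in P_e$. For such $g$,

$$\mathsf N'(Z^\top g)=\max_{\|u'\|_\infty\le1,\ x\in K_e}(\ell u+\mathbf X_e^\top y)^\top Z\,(\ell u'+\mathbf Y_e^\top x).$$

Expanding the product gives four terms:

- By (12), the term in $u,u'$ is at most $4n^2\ell^2/r_C\le r_C$.
- By (13), each of the two mixed terms is at most $8n\ell\le4r_C$.
- By (14), the term $y^\top(R_e^k-R_e^{k-1})x$ is at most $8T_k(e)\le32r_C$.

Hence $\mathsf N'(Z^\top g)\le41r_C$.

By Auerbach's lemma, $I=\sum_iv_ig_i^\top$ with at most $2n$ terms, where $\mathsf N(v_i)=1$ and each $g_i$ lies in the dual unit ball. So $Z=\sum_iv_i(Z^\top g_i)^\top$. This gives channels of total price at most $82nr_C$.

Each cell therefore costs at most $132nr_C$. Summing with (15) over the $n$ values of $k$ gives a resolution of total price at most $1320\,n^6\bar\Lambda$. ∎
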